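\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\DeclareMathOperator{\rad}{\mathit{rad}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\out}{\texttt{Out}}
\newcommand{\cut}{\textsc{CACO}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Close to the Cut:\\ A Short Analysis of Tiered Interviewing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does an adaptive hiring process spend so few interviews on applicants who
are clearly strong or clearly weak? For the tiered bandit algorithm \cut{} of
Schumann, Lang, Foster, and Dickerson, the known answer combines imported
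lemmas on exchange classes with a long calculation. We give a short,
self-contained proof of their probably approximately correct (PAC) guarantee.
Its main step is that the applicant being interviewed and the two applicants on
either side of the true cut-off all have utilities in one short interval. One
further paragraph handles arbitrary decision classes. We obtain explicit
constants, and we show by example that the corrections we make to the printed
statement are unavoidable.
\end{abstract}

\begin{quote}
{\small\emph{``Simplicity is prerequisite for reliability.''} -- Edsger W.\ Dijkstra}
\end{quote}

\section{Introduction}\label{sec:intro}

An employer with many applicants usually narrows the field several times,
moving from cheap, noisy assessments to costly, accurate ones.
\citet{Schumann19:Cut} model this as a sequence of bandit problems and propose
the algorithm \cut{}. Their main theorem (Theorem~1 of their paper) says that
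\cut{} makes a nearly optimal selection, at a cost governed by how close each
applicant is to the cut-off.

In this paper, we prove that theorem from first principles. The only result we
quote is Ville's inequality. For shortlists constrained only by size, which is
the setting in which \cut{} is defined, a counting argument replaces the
exchange classes and case analysis on which the original proof depends. For
every decision class, a single identity replaces the original calculation of
the total cost. We also supply the proofs of correctness and of the failure
probability over all stages, which the original does not write out.

We fix the model (\S\ref{sec:model}) and then state the algorithm and its
guarantee (\S\ref{sec:pac}). The whole proof is in Appendix~\ref{app:proofs}.
The later appendices concern only the wording of the statement.

\section{A Model of Interviewing in Tiers}\label{sec:model}

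This section introduces the notation together with the work it comes from.
There is a set $A_0$ of $n$ applicants, or arms, and there are $m$ stages.
Stage $i$ reduces $A_{i-1}$ to a shortlist $A_i$ of size $K_i$, where
$n=K_0>K_1>\dots>K_m=K\ge1$.

\paragraph{Bandits with variable costs.}
Arm $a$ has an unknown utility $u(a)\in\mathbb R$. A pull in stage $i$ has cost
$j_i\ge1$ and information gain $s_i>0$. Its reward $R$ is
$\sigma/\sqrt{s_i}$-sub-Gaussian, where $\sigma>0$:
\begin{equation}\label{eq:subg}
\mathbb E\bigl[\exp(\lambda(R-u(a)))\mid\text{past}\bigr]
\le \exp\bigl(\lambda^2\sigma^2/(2s_i)\bigr)\qquad(\lambda\in\mathbb R).
\end{equation}
Let $T(a)$ be the total gain from the pulls of $a$ so far, and $T_i(a)$ the
part collected in stage $i$. The estimate $\hat u(a)$ is the mean of all rewards
of $a$, each weighted by its gain, as in \citet{Schumann19:Diverse}.

\paragraph{Shortlists and gaps.}
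The objective is linear, as in \citet{Chen14}: under a vector $v$, a set $M$ is
worth $v(M)=\sum_{a\in M}v(a)$. Stage $i$ chooses from a decision class
$\mathcal M_i$, a nonempty family of $K_i$-subsets of $A_{i-1}$. The
\emph{top-$K_i$ class}, used by \citet{Schumann19:Cut}, contains all such
subsets. Fix a set $M_i^*$ maximizing $u$ over $\mathcal M_i$. Writing $\sd$
for symmetric difference, the gap of $a\in A_{i-1}$ is
\[
\Delta_{i,a}=\min\{u(M_i^*)-u(M):M\in\mathcal M_i,\ a\in M\sd M_i^*\}.
\]
For the top-$K_i$ class, if $u_{(1)}\ge u_{(2)}\ge\cdots$ are the utilities in
$A_{i-1}$, this is
\begin{equation}\label{eq:gap}
\Delta_{i,a}=\max\{u(a)-u_{(K_i+1)},\ u_{(K_i)}-u(a)\}.
\end{equation}
We use the conventions $\min\varnothing=1/0=\infty$ and $0\log0=0$.

\paragraph{Width.}
An \emph{exchange} between $M,M'\in\mathcal M_i$ is a set $X\subseteq M\sd M'$
such that $M\sd X$ and $M'\sd X$ both lie in $\mathcal M_i$. It only moves arms
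between the two sets, so for every vector $v$,
\begin{equation}\label{eq:exchange}
v(M\sd X)+v(M'\sd X)=v(M)+v(M').
\end{equation}
Let $\omega_i$ be the least positive integer such that, for all
$M,M'\in\mathcal M_i$, each arm of $M\sd M'$ lies in an exchange of size at
most $\omega_i$. This is a reformulation of the width of \citet{Chen14}. Always
$\omega_i\le2K_i$, and the top-$K_i$ class has $\omega_i=2$. Our proof for
that class does not use this notion.

\paragraph{Earlier analyses.}
Each stage of \cut{} follows the PAC version of the CLUCB rule of
\citet{Chen14}. We keep their plan: the confidence intervals are valid, a
pulled arm has a large radius, and therefore no arm is pulled often. The
difficulty lies in the middle step, their Lemmas~10 and~13.
\citet{Schumann19:Cut} take that step from them, as do \citet{Du21} and, for
general classes, \citet{Jiang17}. Analyses of related top-$K$ rules compare the
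intervals with a threshold placed between the true utilities
\citep{Kalyanakrishnan12,Kaufmann13}, or distinguish cases according to which
candidate arms are truly optimal \citep{Jiang17}. We borrow the idea of a
threshold, but read ours off the algorithm's own adjusted scores, which removes
the cases. \citet{Huang18} also exploit the fact that only disputed arms need
accurate estimates. Their short proof is for a different algorithm, which
examines the optimal sets throughout the confidence region.

\section{The PAC Guarantee for Tiered Hiring}\label{sec:pac}

Algorithm~\ref{alg:caco} is \cut{}. In each round it finds the empirically best
shortlist $S$, moves every estimate against $S$ by one confidence radius, and
finds the best challenger $\tilde S$. If the challenger leads by less than
$\epsilon$, the stage ends. Otherwise the algorithm pulls the least certain arm
on which the two sets disagree. Ties are broken arbitrarily.

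\begin{algorithm}[ht]
\caption{\cut{} \citep{Schumann19:Cut}}\label{alg:caco}
\begin{algorithmic}[1]
\Require $\delta,\epsilon\in(0,1)$; $(s_i,j_i,\mathcal M_i)$ for each stage.
  Every pull updates $\hat u$, the gains, and the running total $\cost$.
\For{$i=1,\dots,m$}
  \State Pull every arm of $A_{i-1}$ once \Comment{opening pulls}
  \Loop \Comment{one round}
    \State $\rad(a)\gets\sigma\sqrt{2\log(4K_{i-1}\cost^3/\delta)/T_i(a)}$
      for $a\in A_{i-1}$\label{line:rad}
    \State $S\gets\argmax_{M\in\mathcal M_i}\hat u(M)$
    \State $\tilde u\gets\hat u-\rad$ on $S$, and
      $\tilde u\gets\hat u+\rad$ on $A_{i-1}\setminus S$
    \State $\tilde S\gets\argmax_{M\in\mathcal M_i}\tilde u(M)$
    \If{$\tilde u(\tilde S)-\tilde u(S)<\epsilon$} $A_i\gets S$; \textbf{break}
    \EndIf
    \State Pull an arm $p\in S\sd\tilde S$ of largest radius
  \EndLoop
\EndFor
\State \Return $\out=A_m$
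\end{algorithmic}
\end{algorithm}

Line~\ref{line:rad} is the radius prescribed in the original theorem, with the
gain counted within the stage as in the original proof. The original pseudocode
has $n$ and $T(a)$ in place of $K_{i-1}$ and $T_i(a)$.
Appendix~\ref{app:variants} covers that version too.

\begin{theorem}\label{thm:main}
Let $\delta,\epsilon\in(0,1)$ and $u\in\mathbb R^n$, assume \eqref{eq:subg},
and put
\[
H_i=\sum_{a\in A_{i-1}}\min\Bigl\{\frac1{\Delta_{i,a}^2},
\frac{K_i^2}{\epsilon^2}\Bigr\},
\qquad h_i=\frac{32\sigma^2j_i}{s_i}H_i .
\]
With probability at least $1-\delta$, \cut{} on the top-$K_i$ classes
terminates, satisfies $u(M_i^*)-u(A_i)<\epsilon$ for every $i$, and has total
cost
\begin{equation}\label{eq:main}
T\le\sum_{i=1}^m\Bigl(16j_iK_{i-1}+20h_i\log\frac{2h_i}{\delta}\Bigr).
\end{equation}
For arbitrary decision classes, the same holds with
$\omega_i^2/\Delta_{i,a}^2$ in place of $1/\Delta_{i,a}^2$.
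\end{theorem}

In particular, $u(M_m^*)-u(\out)<\epsilon$. Since $x\le1+x\log x$ for $x\ge0$,
the constant inside the logarithm can be absorbed, and \eqref{eq:main} gives
\[
T=O\Biggl(\sum_{i=1}^m j_iK_{i-1}
+\sigma^2\sum_{i=1}^m\frac{j_i}{s_i}H_i
\log\frac{\sigma^2j_iH_i}{s_i\delta}\Biggr).
\]
The second term is the bound of \citet{Schumann19:Cut}, with $j_i$ in the
logarithm where they have $j_i^4$. The first term is the price of the opening
pulls. The second absorbs it whenever $\sigma^2H_i\ge s_iK_{i-1}$ for all $i$.

The reason for the bound is as follows. The challenger $\tilde S$ consists of
the arms whose adjusted scores clear some threshold $\theta$. Every disputed
arm has true utility within $2\rad(p)$ of $\theta$, and every undisputed arm
truly lies on the side of $\theta$ where it was placed. By counting, the true
cut-off is also within $2\rad(p)$ of $\theta$. So an applicant is called back
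only while their radius is at least a quarter of their gap.

\paragraph{Comparison with the printed statement.}
The original prints the error inequality with the opposite sign, which makes it
vacuous; we prove the intended one. Two further corrections are needed. The
opening pulls must be paid for (their cost appears in the original proof, but
is dropped from the final sum), and general classes require the width. Finally,
we make explicit that gaps and optimal sets refer to the stage at hand.
Appendix~\ref{app:examples} shows that the theorem is false without any one of
these provisions.

\section{Conclusions \& Open Directions}

The guarantee for \cut{} follows from a union bound, an observation about one
interval, and the inequality $\log x\le x$. The observation is deterministic
and holds for any valid confidence intervals, so it can be reused with other
estimators and radii.

\medskip\noindent\textbf{Discussion.}
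We do not claim that the cost of \cut{} is optimal, and we do not treat the
separate fixed-budget algorithm of \citet{Schumann19:Cut}. Like the original
theorem, ours concerns linear objectives. It would be interesting to find a
similar argument for the submodular objective used in their experiments.

\clearpage
\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$A_i,\ K_i$ & Shortlist after stage $i$, and its size\\
$s_i,\ j_i$ & Gain and cost of one pull in stage $i$\\
$u,\ \hat u,\ \tilde u$ & True, estimated, and adjusted utilities\\
$M_i^*,\ S,\ \tilde S$ & Best members of $\mathcal M_i$ under these three vectors\\
$T(a),\ T_i(a)$ & Gain of arm $a$ so far, in all stages and in stage $i$\\
$\cost,\ T$ & Cost so far, and cost of the whole run\\
$\Delta_{i,a},\ \omega_i$ & Gap of arm $a$ in stage $i$, and width of $\mathcal M_i$\\
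\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

Call a round of stage $i$ \emph{valid} if $|\hat u(a)-u(a)|\le\rad(a)$ for all
$a\in A_{i-1}$. Lemma~\ref{lem:round} describes one valid round, and
Lemma~\ref{lem:valid} shows that all rounds are likely to be valid. We then
restate the theorem and add up the costs.

\subsection{One round}

\begin{lemma}\label{lem:round}
Consider a valid round of stage $i$. If it ends the stage, then
$u(M_i^*)-u(S)<\epsilon$. Otherwise the radius $\rho=\rad(p)$ of the pulled arm
satisfies
\begin{enumerate}
\item[(a)] $\epsilon\le2K_i\rho$;
\item[(b)] $\Delta_{i,p}\le4\rho$ for the top-$K_i$ class;
\item[(c)] $\Delta_{i,p}\le3\omega_i\rho$ for any class.
\end{enumerate}
\end{lemma}

The new argument is the proof of (b). The stopping claim and (a) are proved as
in \citet{Chen14}. Part (c), needed only for the last sentence of
Theorem~\ref{thm:main}, is their inequality, and our proof condenses their
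exchange argument.

\begin{proof}
Validity gives $u\ge\tilde u$ on $S$ and $u\le\tilde u$ off $S$. Hence
\[
u(M_i^*)-u(S)\le\tilde u(M_i^*)-\tilde u(S)\le\tilde u(\tilde S)-\tilde u(S),
\]
which proves the stopping claim. Suppose now that the stage continues. Then
$D=S\sd\tilde S$ is nonempty, and $\rad\le\rho$ on $D$.

\smallskip
(a) Since $\hat u(\tilde S)\le\hat u(S)$, we have
$\epsilon\le\tilde u(\tilde S)-\tilde u(S)\le\sum_{a\in D}\rad(a)\le2K_i\rho$.

\smallskip
(b) Choose $\theta$ with $\tilde u\ge\theta$ on $\tilde S$ and
$\tilde u\le\theta$ off $\tilde S$. Both $S\setminus\tilde S$ and
$\tilde S\setminus S$ are nonempty, and for any $a$ in the first and $b$ in the
second,
\[
\theta-\rho\le\hat u(b)\le\hat u(a)\le\theta+\rho .
\]
So every arm of $D$ has its true utility in $I=[\theta-2\rho,\theta+2\rho]$.
Arms in both sets have $u\ge\tilde u\ge\theta$, and arms in neither have
$u\le\tilde u\le\theta$. Thus only arms of $S\cap\tilde S$ can lie above $I$,
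and no arm of $S\cup\tilde S$ lies below $I$. As
$|S\cap\tilde S|<K_i<|S\cup\tilde S|$, both $u_{(K_i)}$ and $u_{(K_i+1)}$ lie
in $I$. So does $u(p)$, and \eqref{eq:gap} gives $\Delta_{i,p}\le4\rho$.

\smallskip
(c) There is an $N\in\mathcal M_i$ with
\[
p\in N\sd M_i^*,\qquad N\sd S\subseteq D,\qquad
\tilde u(N)\ge\tilde u(\tilde S)-\omega_i\rho .
\]
Indeed, if $p\in\tilde S\sd M_i^*$, take $N=\tilde S$. If not, take
$N=\tilde S\sd X$, where $X\ni p$ is an exchange between $S$ and $\tilde S$ of
size at most $\omega_i$. Then $\hat u(N)\ge\hat u(\tilde S)$ by
\eqref{eq:exchange} and the optimality of $S$, while
$|\tilde u-\hat u|\le\rho$ on $X$. Now let $Y\ni p$ be an exchange between $N$
and $M_i^*$ of size at most $\omega_i$. By \eqref{eq:exchange},
\[
\Delta_{i,p}\le u(M_i^*)-u(M_i^*\sd Y)=u(N\sd Y)-u(N)
\le\tilde u(N\sd Y)-\tilde u(N)+2\rho|Y|\le3\omega_i\rho .
\]
For the middle inequality, consider each arm of $Y$ separately. Outside $D$,
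the set $N$ agrees with $S$, so switching the arm gains no more under $u$ than
under $\tilde u$. Inside $D$, we have $|u-\tilde u|\le2\rho$. The last
inequality uses $\tilde u(N\sd Y)\le\tilde u(\tilde S)$.
\end{proof}

\subsection{All stages}

We use the inequality of \citet{Ville39}: a nonnegative supermartingale that
starts at $1$ ever reaches $x>0$ with probability at most $1/x$. Its use for
adaptively collected samples is standard; see \citet{Howard20}.

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta$, every round of every stage is valid.
\end{lemma}

\begin{proof}
Let $Z(a)=T(a)(\hat u(a)-u(a))$, initially $0$. A pull of $a$ in stage $i$ adds
$s_i(R-u(a))$ to $Z(a)$. So by \eqref{eq:subg}, for each $\lambda\in\mathbb R$,
\[
W_\lambda(a)=\exp\bigl(\lambda Z(a)-\lambda^2\sigma^2T(a)/2\bigr)
\]
is a supermartingale along the sequence of all pulls. Fix $a$, $i$, and an
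integer $\ell\ge1$. Put $c=n+\ell-1$ and
$r=\sigma\sqrt{2\log(4c^3/\delta)/(\ell s_i)}$. In any round of stage $i$ with
$T_i(a)=\ell s_i$, we have $\cost\ge c$, and hence $\rad(a)\ge r$. If the
interval of $a$ fails in such a round, then for one of the two values
$\lambda=\pm r/\sigma^2$,
\[
W_\lambda(a)\ge\exp\bigl(T(a)r^2/(2\sigma^2)\bigr)\ge4c^3/\delta .
\]
By Ville's inequality, this has probability at most $\delta/(2c^3)$. Summing
over $a$, $i$, and $\ell$, and using $m\le n-1$, bounds the failure probability
by
\[
\frac{nm\delta}{2}\sum_{c\ge n}\frac1{(c-1)c(c+1)}
=\frac{nm\delta}{4n(n-1)}<\delta . \qedhere
\]
\end{proof}

\begin{restated}
With probability at least $1-\delta$, \cut{} terminates, satisfies
$u(M_i^*)-u(A_i)<\epsilon$ for every $i$, and has cost
$T\le\sum_{i}\bigl(16j_iK_{i-1}+20h_i\log(2h_i/\delta)\bigr)$. Here $h_i$ is
formed from the gaps $\Delta_{i,a}$ for the top-$K_i$ classes, and from
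$\Delta_{i,a}/\omega_i$ for arbitrary classes.
\end{restated}

\begin{proof}
Assume that every round is valid. By Lemma~\ref{lem:round}, each stage that
ends has error less than $\epsilon$. Let $C$ be the cost at the start of an
arbitrary round, and put $L_i=\log(4K_{i-1}C^3/\delta)$. Suppose that an
earlier round, in stage $i$, pulled an arm $a$ that already had $\ell$ pulls in
that stage. Parts (a) and (b) of Lemma~\ref{lem:round} give
\[
\sigma\sqrt{\frac{2L_i}{\ell s_i}}\ge
\frac14\max\Bigl\{\Delta_{i,a},\frac{\epsilon}{K_i}\Bigr\},
\qquad\text{that is,}\qquad
\ell\le\frac{32\sigma^2L_i}{s_i}
\min\Bigl\{\frac1{\Delta_{i,a}^2},\frac{K_i^2}{\epsilon^2}\Bigr\}.
\]
For arbitrary classes, part (c) gives the same with $\Delta_{i,a}/\omega_i$.
Each arm's number of pulls in stage $i$ exceeds this bound by at most one.
Summing over the stages begun so far,
\[
C\le\sum_i\bigl(j_iK_{i-1}+h_iL_i\bigr).
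\]
For $h=h_i>0$ and $k=K_{i-1}$, the inequality $\log x\le x$ gives
\[
hL_i=h\log\frac{864h^{10}}{\delta}+7h\log\frac kh+3h\log\frac{C}{6hk^2}
\le10h\log\frac{2h}{\delta}+7k+\frac{C}{2k^2},
\]
and the resulting bound is trivial if $h=0$. The $K_{i-1}$ are distinct
integers greater than $1$, so $\sum_iK_{i-1}^{-2}<1$. Therefore
\[
\frac C2\le\sum_i\Bigl(8j_iK_{i-1}+10h_i\log\frac{2h_i}{\delta}\Bigr).
\]
The right side is finite and does not change during a stage, while each pull
costs at least $1$. So every stage ends. Taking the final round of stage $m$,
where $C=T$, proves \eqref{eq:main}.
\end{proof}

\section{Examples Concerning the Statement}\label{app:examples}

This section shows that the provisions listed in \S\ref{sec:pac} are needed.
Note that noiseless rewards satisfy \eqref{eq:subg} for every $\sigma$.

\paragraph{The opening pulls.}
Fix a noiseless instance and let $\sigma\to0$. The printed bound tends to $0$,
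but the cost is at least $n$.

\paragraph{The width.}
Let $m=1$ and $n=2K$, and let $\mathcal M_1$ consist of two complementary
$K$-sets. Give utility $1/K$ to each arm of the first and $0$ to each arm of
the second. Take noiseless rewards, $\sigma=s_1=j_1=1$, and
$\delta=\epsilon=1/2$. Every gap is $1$, so a bound without the width would be
$O(K\log K)$. Stopping requires $\sum_a\rad(a)<3/2$. At least $K$ arms must
then have radius below $3/(2K)$, and the cost is $\Omega(K^3)$. Here
$\omega_1=2K$, so the factor $\omega_1^2$ is right up to a logarithm.

\paragraph{Gaps refer to the stage.}
Take noiseless rewards with $u=(1,0,0)$ and $(K_0,K_1,K_2)=(3,2,1)$. Measured
against the final cohort, every gap is $1$, and a bound using those gaps stays
bounded as $\epsilon\to0$. But stage~1 cannot end until the radii of the two
tied arms sum to less than $\epsilon$, which takes $\Omega(\epsilon^{-2})$
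pulls.

\paragraph{Optimal sets refer to the stage.}
For the top-$K_i$ classes, Theorem~\ref{thm:main} implies that $\out$ is within
$m\epsilon$ of the best $K$-subset of $A_0$. To see this, take any $K$-set
$M\subseteq A_{i-1}$ and choose $B\subseteq A_i\setminus M$ with
$|B|=|M\setminus A_i|$. Comparing $A_i$ with
$(A_i\setminus B)\cup(M\setminus A_i)$ gives
$u(M\setminus A_i)-u(B)<\epsilon$. So the $K$-set
$(M\cap A_i)\cup B\subseteq A_i$ is worth more than $u(M)-\epsilon$, and we
iterate. Running \cut{} with tolerance $\epsilon/m$ thus gives overall error
below $\epsilon$.

Running it with tolerance $\epsilon$ does not. Fix $\epsilon$ and $\delta=1/4$,
and let $K\to\infty$ with $m=K$, $K_i=2K-i$, and any $s_i=j_i\in[1,2]$. Use
Gaussian rewards of variance $\sigma^2/s_i$, where $\sigma=K^{-1/4}$. Each
stage drops one arm, so $|S\sd\tilde S|\le2$. For large $K$, all radii are
below $\epsilon/2$ after the opening pulls, so every stage ends in its first
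round. The output is then a function of a table of $K$ rewards per arm, drawn
in advance.

Choose the utilities independently and uniformly from $\{0,\gamma\}$, where
$\gamma=10\epsilon/K$. The two possible laws of an arm's rewards are at total
variation distance $O(\gamma\sqrt K/\sigma)=o(1)$. Hence
$\Pr[a\in\out,\,u(a)=\gamma]=\frac12\Pr[a\in\out]+o(1)$ uniformly in $a$, and
$\mathbb E\,u(\out)=5\epsilon+o(1)$. The best $K$-set has expected value
$10\epsilon-o(1)$. The overall error lies in $[0,10\epsilon]$ and has mean
$5\epsilon+o(1)$, so it is at least $\epsilon$ with probability at least
$4/9-o(1)>\delta$. The same then holds for some fixed $u$.

\section{Other Conventions for the Radius}\label{app:variants}

Theorem~\ref{thm:main} does not depend on this section, which treats two other
ways of reading the original algorithm.

\paragraph{Restarting each stage.}
Suppose that each stage keeps its own estimates and its own cost counter.
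Condition on the earlier stages and repeat the proof of Lemma~\ref{lem:valid}
with $c=K_{i-1}+\ell-1$, keeping the factor $K_{i-1}$ in the logarithm. Stage
$i$ fails with probability at most $\delta/(4K_{i-1}(K_{i-1}-1))$, and these
numbers sum to less than $\delta$. The stage's counter is at most $C$, so the
proof of \eqref{eq:main} is unchanged.

\paragraph{Pooling the gains.}
Suppose that $\rad(a)=\sigma\sqrt{2\log(4n\cost^3/\delta)/T(a)}$. Then
Theorem~\ref{thm:main} holds with each $h_i$ multiplied by $4/3$. The count of
pulls carries over, because $T(a)\ge T_i(a)$, and $n\le C$ gives
$\log(4nC^3/\delta)\le\frac43L_i$. In place of Lemma~\ref{lem:valid}, we show
that with probability at least $1-\delta$, in every round, any two active arms
satisfy
\begin{equation}\label{eq:pair}
|\hat u(a)-u(a)|+|\hat u(b)-u(b)|\le\rad(a)+\rad(b).
\end{equation}
The intervals with centers $\hat u(a)-u(a)$ and radii $\rad(a)$ then meet
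pairwise, so they share a point $z$. The round is valid for the utilities
$u+z$. This shift changes no difference between sets of equal size, so the
conclusions of Lemma~\ref{lem:round} hold for $u$.

To prove \eqref{eq:pair}, we use the Gaussian mixture of \citet{Robbins70}. Fix
a stage $i$, a pair $a\ne b$, and $x=2^qc_i$, where $q\ge0$ is an integer and
$c_i=K_0+\dots+K_{i-1}$. Put $t=s_1+\dots+s_i$ and $\tau=t/\sqrt{2x}$. Only one
arm is pulled at a time, so $W_\lambda(a)W_\mu(b)$ is a supermartingale.
Averaging over independent centered Gaussians $\lambda,\mu$ of variance
$1/(\sigma^2\tau)$ gives the supermartingale
\[
V=\prod_{d\in\{a,b\}}\sqrt{\frac{\tau}{T(d)+\tau}}\,
\exp\Bigl(\frac{Z(d)^2}{2\sigma^2(T(d)+\tau)}\Bigr).
\]
Consider a round of stage $i$ with $a,b$ active and $x\le\cost<2x$. Then
$T(a),T(b)\ge t$ and $T(a)+T(b)\le2xt$. So
$\tau/T(d)^2\le(T(a)T(b))^{-1/2}$ for $d\in\{a,b\}$, and
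\[
\sum_{d\in\{a,b\}}\frac{T(d)+\tau}{T(d)^2}
\le\bigl(T(a)^{-1/2}+T(b)^{-1/2}\bigr)^2 .
\]
If \eqref{eq:pair} fails, the Cauchy--Schwarz inequality therefore gives
$\sum_d Z(d)^2/(T(d)+\tau)>2\sigma^2\log(4nx^3/\delta)$. Since $x\ge2$,
\[
V\ge\frac{\tau}{xt+\tau}\cdot\frac{4nx^3}{\delta}\ge\frac{2nx^{3/2}}{\delta}.
\]
Every round of stage $i$ has $\cost\ge c_i\ge n+(i-1)^2/2$. Applying Ville's
inequality and summing over pairs, $q$, and $i$ bounds the failure probability
by
\[
\frac{(n-1)\delta}{4(1-2^{-3/2})}\sum_i c_i^{-3/2}
\le0.4\,n\delta\Bigl(n^{-3/2}+\int_0^\infty\frac{dy}{(n+y^2/2)^{3/2}}\Bigr)
\le0.4(1+\sqrt2)\,\delta<\delta .
\]

\end{document}
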